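# Universal Confidence Sets – Optimal Relaxation under a Pointwise Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vogel obtained universal confidence sets for the solution set of a decision problem by relaxing the inequalities of an approximate problem. The relaxation level has to be a known bound for the uniform approximation error. For sample average approximations of the objective function and of finitely many inequality constraints, we replace this assumption with a known bound $\sigma^2$ for the variance of each single function value. We estimate a level at which the relaxed set covers the whole solution set with probability at least $1-\alpha$, for each sample size and each complete separable decision space.

Suppose further that the decision space is compact and that the errors are mean-square continuous, obey a functional central limit theorem, and have an envelope with a moment of order greater than two. Then the estimate is locally asymptotically minimax, including the constant, among all levels with this guarantee. For smooth problems with a unique nondegenerate solution at which the variance bound is not attained, we determine the smallest constant explicitly and at the individual problem. It is a supremum of Gaussian quantiles over the intensity of unobserved outliers.

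**Keywords:** universal confidence sets, relaxation, estimated constraints, variance bound, local optimality

**MSC2000:** 90C15, 90C31, 62F25, 62G15

## 1 Introduction

Universal confidence sets, introduced by Pflug [15] and developed by Vogel [22], keep their probability level for every sample size. In [23, Section 3] such a set for the solution set is obtained without knowledge of a growth function. If $f_n$ and $g_n$ approximate the objective and the constraint function, it has the form

$$\{x:\ g_n(x)\le\beta,\ \ f_n(x)\le \inf_{g_n(y)\le-\beta}f_n(y)+2\beta\}.$$

The proof uses a known $\beta$ that bounds the approximation errors uniformly in $x$ with high probability. Such a bound is itself knowledge about the problem, usually an entropy bound together with a Lipschitz constant or an envelope. We ask whether it can be dispensed with, and how small $\beta$ can then be.

Related work follows four lines.

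- Finite-sample bounds for whole sets are localized and data-driven in [11], allow heavy tails and estimated constraints in [14], and rest on the bootstrap in [12]. They need bounded or Hölder continuous integrands, and they do not give optimal constants.
- Sample splitting avoids complexity assumptions in [19], but covers each solution separately. Simultaneous coverage for finite decision sets is considered in [10].
- The methods of [8], [17] and [13] cover the whole set, with an asymptotic guarantee under empirical process conditions.
- For means, finite-sample validity can be combined with the asymptotic Gaussian width if a range or a higher moment is known; see [18], [1], [9], and also [16]. The idea of correcting a Gaussian quantile by a vanishing term is taken from this line.

We assume only that each single value of the integrands has variance at most $\sigma^2$. Some assumption on the tails is unavoidable [2]. We prove the following.

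1. An estimated level $\hat\beta_n$ gives coverage of the whole solution set for every sample size (Theorem 1). No continuity, convexity, envelope, entropy bound or constraint qualification is needed.
2. Under condition (D) of Section 5 (compactness, mean-square continuity, an envelope moment and a functional central limit theorem), $\hat\beta_n$ is locally minimax up to $o(n^{-1/2})$ among all levels with this guarantee (Theorem 2). The solution need not be unique.
3. Let in addition the problem be smooth with a unique interior solution $x_0$ and linearly independent active constraints. Then $\sqrt n\hat\beta_n\le b^*+o_P(1)$ with an explicit $b^*$ (Theorem 3). If there are fewer active constraints than variables and the variance $V_0$ of the objective integrand at $x_0$ is below $\sigma^2$, no valid level has a smaller asymptotic bound, even if it is designed for this one problem. These two additional conditions are the nondegeneracy and slack meant in the abstract.
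4. If in the situation of item 3 no constraint is active, then $b^*=\sqrt{(\sigma^2-V_0)\log(1/\alpha)}$, and no valid confidence set of any shape is more accurate in objective value (Corollary 2).

Under a variance bound the Gaussian quantile is in general not attainable. Outliers with probability $\lambda/n$ are absent from the sample with probability about $e^{-\lambda}$. They can nevertheless move each function value by $\sqrt{\lambda/n}$ times the square root of the unused variance. Rare atoms are a classical tool for lower bounds [2], [7]. Our main point is that this effect accounts exactly for the loss, in any dimension.

Optimality refers to procedures that are valid under the variance bound alone; further knowledge may permit smaller sets. Our numerical constants are chosen for short proofs, so the refined estimate of Section 4 takes effect only for very large $n$. We make no claim about its efficient computation.

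Section 2 describes the model. Section 3 treats relaxation under pointwise concentration. In Section 4 the level is estimated. Section 5 proves local optimality, and Section 6 gives the explicit constant.

## 2 Universal Confidence Sets

Let $(E,d)$ be a complete separable metric space, $r\ge0$, and $T=\{0,\dots,r\}\times E$ with the metric $d((i,x),(j,y))=d(x,y)+1\{i\ne j\}$. We identify a Borel function $\theta:T\to\mathbb R$ with the problem

$$\min\{f(x):\ x\in E,\ g(x)\le0\},$$

where $f=\theta(0,\cdot)$, $g^j=\theta(j,\cdot)$ and $g=\max_{1\le j\le r}g^j$. For $r=0$ put $g=-\infty$. Indices on $\theta$ carry over to $f$ and $g$. The optimal value is $\Phi(\theta)$, the solution set is $\Psi(\theta)$, and $\|\cdot\|$ is the supremum norm on $T$. For $\beta\ge0$ the relaxed solution set is

$$\Psi^\beta(\theta)=\{x:\ g(x)\le\beta,\ f(x)\le\inf_{g(y)\le-\beta}f(y)+2\beta\},$$

with $\inf\emptyset=\infty$ and $\Psi^\infty=E$. It increases with $\beta$, and $\Psi^0=\Psi$.

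A *model* consists of a probability space $(\Xi,P)$ and a jointly measurable function $X:T\times\Xi\to\mathbb R$. We observe the functions $X_i=X(\cdot,\xi_i)$ for independent $\xi_1,\dots,\xi_n$ with law $P$. We take $n$ even; otherwise one observation is dropped. The true and the approximate problem are

$$\theta_0(t)=\mathbb E X(t,\xi),\qquad \theta_n=\frac1n\sum_{i=1}^nX_i .$$

Write $\Phi_0=\Phi(\theta_0)$ and $\Psi_0=\Psi(\theta_0)$. After division by $\sigma$, our standing assumption is

**(V)** $\quad V(t):=\operatorname{Var}X(t,\xi)\le1$ for all $t\in T$.

We call $s(t)=\sqrt{1-V(t)}$ the *slack*. Fix $\alpha\in(0,1)$.

**Definition.** A set $S_n\subset E$ that depends only on $X_1,\dots,X_n$ is *valid* if $P(\Psi_0\not\subset S_n)\le\alpha$ in every model satisfying (V). A data-dependent level $\beta_n$ is *valid* if $\Psi^{\beta_n}(\theta_n)$ is valid.

Thus a sequence of valid sets is a superset-approximation in the sense of [23].

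Probability spaces are completed, so suprema of jointly measurable processes over Borel sets are measurable. For other events $P$ denotes outer probability. For a real random variable $W$ and $0<\kappa<1$, put

$$c_\kappa(W)=\inf\{q:\ P(W>q)\le\kappa\}.$$

## 3 Relaxation

For any two problems $\theta,\tilde\theta$ we have

$$\Psi^\beta(\theta)\subset\Psi^{\beta+\gamma}(\tilde\theta),\qquad \gamma=\|\theta-\tilde\theta\|.\tag{1}$$

Indeed, let $x\in\Psi^\beta(\theta)$. Then $\tilde g(x)\le\beta+\gamma$. If $\tilde g(y)\le-\beta-\gamma$, then $g(y)\le-\beta$, and hence $\tilde f(x)\le\tilde f(y)+2\beta+2\gamma$.

For $\beta=0$ this is the mechanism of the theorem in [23]. The uniform error $\gamma$ can be estimated by the ghost sample argument of [21]; compare the maximum discrepancy in [4].

**Lemma 1.** *Let $A,B$ be independent, jointly measurable real processes indexed by a Borel subset of a Polish space. If $P(|B(i)|>c)\le\kappa$ for every $i$, then*

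$$P(\sup|A|>\sup|A-B|+c)\le\kappa.$$

**Proof.** Fix the path of $A$ and choose $i_l$ with $|A(i_l)|\to\sup|A|$. On the event in question, $|B(i_l)|>c$ for all large $l$. Apply Fatou's lemma and then Fubini's theorem. □

**Proposition 1.** *Let $\theta',\theta''$ be independent, jointly measurable random problems. Suppose that for each $t$ both $P(|\theta'(t)-\theta_0(t)|>\beta)$ and $P(|\theta''(t)-\theta_0(t)|>\beta)$ are at most $\kappa$. Put $\theta=(\theta'+\theta'')/2$ and $\gamma=\|\theta'-\theta''\|+\beta$. With probability at least $1-2\kappa$,*

$$\|\theta-\theta_0\|\le\gamma\qquad\text{and}\qquad\Psi_0\subset\Psi^\gamma(\theta)\subset\Psi^{2\gamma}(\theta_0).$$

**Proof.** Apply Lemma 1 to $\theta'-\theta_0$ and $\theta''-\theta_0$ in both orders, and use (1). □

This does not require a sample average structure. To get the right constant, we have to measure how much relaxation a point actually needs. Put

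$$\varphi_\theta(x)=\max\Big\{0,\ g(x),\ \sup_{y\in E}\min\big(-g(y),\tfrac12(f(x)-f(y))\big)\Big\}.$$

The definitions give

$$\varphi_\theta(x)<\beta\ \Longrightarrow\ x\in\Psi^\beta(\theta)\ \Longrightarrow\ \varphi_\theta(x)\le\beta.\tag{2}$$

For bounded $z:T\to\mathbb R$ let

$$\Lambda_\theta(z)=\sqrt n\sup_{x\in\Psi(\theta)}\varphi_{\theta+z/\sqrt n}(x),$$

with $\sup\emptyset=0$. The dependence on $n$ is suppressed. Since $\varphi_\theta(x)$ is 1-Lipschitz in $\theta$ and vanishes on $\Psi(\theta)$, the functional $\Lambda_\theta$ is 1-Lipschitz and $0\le\Lambda_\theta(z)\le\|z\|$.

## 4 Estimation of the Relaxation Level

Choose integers $k=k_n\ge10/\alpha$ with $k_n\to\infty$ and $k_n=O(\log n)$. Put $\alpha_n=\alpha-1/k$.

Fix a dense sequence $(t_l)$ in $T$ and let $T_k=\{t_1,\dots,t_k\}$. Let $\pi(t)$ be the first point of $T_k$ that is nearest to $t$, and define

$$I=\{(t,t'):\ d(t,t')<\sup_{\tilde t}d(\tilde t,T_k)+1/k\},\qquad \operatorname{osc}z=\sup_{(t,t')\in I}|z(t)-z(t')|.$$

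Note that $(t,\pi(t))\in I$ for all $t$. With $\Delta_i=X_i-X_{i+n/2}$, and sums over $i\le n/2$, put

$$D=\frac1{\sqrt n}\sum\Delta_i,\qquad \hat b=2\|D\|+2\sqrt k,$$

$$\hat\Sigma(t,t')=\frac1n\sum\Delta_i(t)\Delta_i(t')\quad(t,t'\in T_k),\qquad \hat v=\sup_{(t,t')\in I}\frac1n\sum(\Delta_i(t)-\Delta_i(t'))^2,$$

$$\hat w=(\hat v+2/k)^{1/3},\qquad\hat\delta=2\operatorname{osc}D+2\hat w+5/k .$$

The slack is estimated by

$$\hat s(t)^2=\Big(\alpha_n^{-1/n}-\big(\hat\Sigma(\pi t,\pi t)^{1/2}-\hat\delta\big)_+^2\Big)_+ .$$

We call the sample *tame* if

$$\max_i\|X_i-\theta_n\|+\hat b/\sqrt n\le\sqrt n\,k^{-11}\qquad\text{and}\qquad\hat\delta<\alpha_n .$$

For a tame sample, let $\mathcal K$ be the set of triples $(\theta,h,\lambda)$, with Borel functions $\theta,h$ on $T$, such that

$$0\le\lambda\le\log(1/\alpha_n),\qquad |h|\le\sqrt\lambda\,\hat s,$$

$$\sqrt n\|\theta_n-\theta\|\le\hat b,\qquad \operatorname{osc}\big(\sqrt n(\theta_n-\theta)-h\big)\le\hat\delta .$$

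Here $\theta$ is a candidate for the true problem, $\lambda$ is an intensity of unobserved outliers, and $h/\sqrt n$ is the bias they cause. Following Berger and Boos [5], we maximize a critical value over these nuisance parameters.

Let $N$ be a centered Gaussian vector on $T_k$ with covariance $\hat\Sigma$, and put

$$\hat c=\hat\delta+\sup_{(\theta,h,\lambda)\in\mathcal K}c_{\alpha_ne^\lambda-\hat\delta}\big(\Lambda_\theta(N\circ\pi+h)\big).$$

The quantiles are taken with respect to $N$ for fixed data. If the sample is not tame, put $\hat c=\infty$. Our estimate is

$$\hat\beta_n=n^{-1/2}\min(\hat b,\hat c).$$

We need a standard smoothing bound with explicit constants.

**Lemma 2.** *Let $k\ge10$, and let $\ell$ be 1-Lipschitz for the maximum norm in dimension at most $k$. Let $U$ be a centered random vector with covariance $\Sigma$. Assume either that $U$ is Gaussian, or that $U=\sum_{i\le n}Y_i$ with i.i.d. centered $Y_i$, $|Y_i|_\infty\le2k^{-11}$ and $\max_j\Sigma_{jj}\le2$. Let $N'$ be centered Gaussian with a covariance $\Sigma'$ whose entries differ from those of $\Sigma$ by at most $k^{-7}$. Then, for all $q$,*

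$$P(\ell(U)>q+2/k)\le P(\ell(N')>q)+4/k .$$

**Proof.** Let $W$ be standard normal and $\phi(u)=P(\ell(u+k^{-2}W)>q+1/k)$. Since $P(|W|_\infty>k)\le1/k$,

$$1\{\ell>q+2/k\}-1/k\le\phi\le1\{\ell>q\}+1/k .$$

Differentiating the Gaussian density shows that the second partial derivatives of $\phi$ are bounded by $2k^4$ and the third by $3k^6$.

In the non-Gaussian case, replace the $Y_i$ one at a time by Gaussian vectors with the same covariance. Each coordinate of $Y_i$ has third absolute moment at most $4k^{-11}/n$, and its Gaussian counterpart at most twice that. By Taylor's formula, $\mathbb E\phi$ changes in total by at most

$$\tfrac n6\cdot3k^6\cdot k^3\cdot12k^{-11}/n\le1/k.$$

Interpolation between the two Gaussian laws changes $\mathbb E\phi$ by at most $\frac12\cdot2k^4\cdot k^2\cdot k^{-7}=1/k$. □

**Theorem 1.** *The level $\hat\beta_n$ is valid for every $n$. Moreover, $\hat\beta_n\le\|\theta_n'-\theta_n''\|+2\sqrt{k/n}$, where $\theta_n',\theta_n''$ are the means of the two halves of the sample.*

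**Proof.** The right-hand side of the last inequality equals $\hat b/\sqrt n$. By Chebyshev's inequality and Proposition 1, the event

$$\Omega_1=\{\sqrt n\|\theta_n-\theta_0\|\le\hat b\}$$

has probability at least $1-1/k$. Let $F=\Omega_1\cap\{\Psi_0\not\subset\Psi^{\hat\beta_n}(\theta_n)\}$. It suffices to show $P(F)\le\alpha_n$.

*Step 1: Conditioning on the absence of outliers.* On $F$ we have $\hat c<\hat b$ by (1), so the sample is tame. This forces $n\ge k$, which we may therefore assume. It also forces all $\xi_i$ to lie in

$$\Xi_0=\{\xi:\ \|X(\cdot,\xi)-\theta_0\|\le\sqrt n\,k^{-11}\}.$$

Let $p_0=P(\Xi_0)$. If $p_0^n\le\alpha_n$, we are done. Otherwise $\lambda_0:=-n\log p_0<\log(1/\alpha_n)$. Given that all $\xi_i$ lie in $\Xi_0$, they are i.i.d. with law $\bar P=P(\cdot\mid\Xi_0)$. It remains to prove

$$\bar P(F)\le\alpha_ne^{\lambda_0}.\tag{3}$$

Let $\bar\theta$ and $\bar V$ be the mean and the variance of $X$ under $\bar P$, and put $h_0=\sqrt n(\bar\theta-\theta_0)$. If $p_0<1$, Jensen's inequality on the complement of $\Xi_0$ gives

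$$1\ge V\ge p_0\bar V+\frac{p_0}{1-p_0}(\bar\theta-\theta_0)^2 .$$

We have $n(1-p_0)\le\lambda_0$ and $1/p_0\le\alpha_n^{-1/n}\le n^{1/n}\le2$. Hence

$$\bar V\le2,\qquad h_0^2\le\lambda_0(\alpha_n^{-1/n}-\bar V).\tag{4}$$

This also holds if $p_0=1$. From now on we work under $\bar P$. Put $G=\sqrt n(\theta_n-\bar\theta)$, so that $\sqrt n(\theta_n-\theta_0)=G+h_0$.

*Step 2: Second moments.* Let $\Sigma$ be the covariance of $X$ on $T_k$, and put

$$v(t,t')=\operatorname{Var}(X(t,\xi)-X(t',\xi))\le8,\qquad v_0=\sup_Iv,\qquad w=(v_0+1/k)^{1/3}.$$

We have $\|\Delta_i\|\le2\sqrt n\,k^{-11}$. Thus each entry of $\hat\Sigma$ is unbiased with variance at most $8k^{-22}$. For a fixed pair, the expression under the supremum in $\hat v$ has mean $v(t,t')$ and variance at most $128k^{-22}$.

Apply Chebyshev's inequality to all entries of $\hat\Sigma$, and to a sequence of pairs with $v(t,t')\uparrow v_0$. Outside an event of probability at most $8k^{-6}+128k^{-20}\le1/k$ we obtain

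$$\max|\hat\Sigma-\Sigma|\le k^{-7},\qquad\hat w\ge w.\tag{5}$$

Put $\kappa_0=\alpha_ne^{\lambda_0}-w-5/k<1$. If $\kappa_0\le0$, then (5) implies $\hat\delta\ge\alpha_n$, so the sample is not tame and (3) follows. Hence assume $\kappa_0>0$.

*Step 3: Oscillation.* Write $G=A+B$, where $A$ and $B$ are the contributions of the two halves. Then $A-B=D$. For $(t,t')\in I$,

$$\bar P(|B(t)-B(t')|>w)\le v_0/(2w^2)\le w/2,$$

and likewise for $A$. Apply Lemma 1 to the increments on $I$, in both orders. Outside an event of probability at most $w$,

$$\operatorname{osc}G\le2\operatorname{osc}D+2w.\tag{6}$$

*Step 4: The quantile.* Let $U=G|_{T_k}$ and $\ell(u)=\Lambda_{\theta_0}(u\circ\pi+h_0)$. Let $q_0\ge0$ be the infimum of $c_{\kappa_0}(\ell(N'))$ over all centered Gaussian $N'$ whose covariance is entrywise within $k^{-7}$ of $\Sigma$. This number is deterministic. By Lemma 2 and a monotone limit, outside an event of probability at most $\kappa_0+4/k$,

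$$\ell(U)\le q_0+2/k.\tag{7}$$

The three exceptional probabilities add up to $\alpha_ne^{\lambda_0}$. We finish by showing that $F$ is incompatible with (5)–(7).

Suppose that all of them occur. The sample is tame, so $w\le\hat w<1$ and $\sqrt{v_0}\le\hat w$. The triangle inequality in $L_2(\bar P)$ gives

$$\bar V(t)^{1/2}\ge\Sigma(\pi t,\pi t)^{1/2}-\sqrt{v_0}\ge\hat\Sigma(\pi t,\pi t)^{1/2}-\hat\delta .$$

By (4), $|h_0|\le\sqrt{\lambda_0}\,\hat s$. By (5) and (6), $\operatorname{osc}G\le\hat\delta-5/k$. Together with $\Omega_1$, this shows $(\theta_0,h_0,\lambda_0)\in\mathcal K$.

Since $\alpha_ne^{\lambda_0}-\hat\delta\le\kappa_0$, (5) yields $\hat c\ge q_0+\hat\delta$. Consequently

$$\Lambda_{\theta_0}(G+h_0)\le\ell(U)+\operatorname{osc}G\le q_0+\hat\delta-3/k<\hat c=\sqrt n\hat\beta_n .$$

By (2), $\Psi_0\subset\Psi^{\hat\beta_n}(\theta_n)$. This contradicts $F$. □

If a uniform bound of the kind assumed in [23] happens to hold for the two halves, then $\hat\beta_n$ is at most twice that bound plus $2\sqrt{k/n}$. The bound need not be known.

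## 5 Local Optimality

We begin with the restriction that every valid set has to obey.

**Lemma 3.** *Consider a model with (V). Let $0\le\lambda<n$, and let $h$ be a Borel function with $|h|\le\sqrt\lambda\,s$. Then every valid set satisfies*

$$P\big(\Psi(\theta_0-h/\sqrt n)\not\subset S_n\big)\le\alpha(1-\lambda/n)^{-n}.$$

**Proof.** The case $\lambda=0$ is trivial. Otherwise add to $\Xi$ an atom of probability $\lambda/n$, at which the observed function is $\theta_0-\sqrt n\,h/\lambda$, and multiply $P$ by $1-\lambda/n$. The new model has mean $\theta_0-h/\sqrt n$ and variance $(1-\lambda/n)(V+h^2/\lambda)\le1$. With probability $(1-\lambda/n)^n$ the atom does not occur, and then the sample has its original law. □

The following condition is used only to assess the size of $\hat\beta_n$.

**(D)** $E$ is compact. The map $t\mapsto X(t,\cdot)-\theta_0(t)$ is continuous into $L_2(P)$. For some $\nu>2$ we have $\mathbb E\|X_1-\theta_0\|^\nu<\infty$. The processes $G_n=\sqrt n(\theta_n-\theta_0)$ converge weakly in $\ell^\infty(T)$ to a tight Gaussian process $Z$.

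For example, (D) holds on a compact $E\subset\mathbb R^p$ if the integrands are Lipschitz in $x$, and the Lipschitz constant and the values at one point have moments of order $\nu$.

We use the following standard facts.

**(a)** Under (D), $Z$ has continuous paths and $G_n$ is asymptotically equicontinuous. Weak convergence to a tight limit implies convergence in the bounded Lipschitz metric [20, Sections 1.5 and 1.12]. Hence, for each $\epsilon>0$, uniformly in $q$ and in 1-Lipschitz $\Lambda$,

$$P(\Lambda(G_n)>q)\ge P(\Lambda(Z)>q+\epsilon)-o(1).$$

**(b)** The squares of a Donsker class with bounded means form a Glivenko–Cantelli class in probability [20, Lemma 2.10.14].

**(c)** Let $\mathsf F$ be the standard normal distribution function and let $\Lambda$ be 1-Lipschitz. By the Gaussian isoperimetric inequality [6],

$$P(\Lambda(Z)>q+\epsilon)\ge\kappa\ \Longrightarrow\ P(\Lambda(Z)>q)\ge\mathsf F(\mathsf F^{-1}(\kappa)+\epsilon).$$

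Here we use that, by (V), the unit ball of the Cameron–Martin space lies in the unit ball of $\|\cdot\|$.

For a bounded Borel function $u$, let $P_u$ refer to the model with integrand $X+u$. It has the same errors as the given model, and its true problem is $\theta_0+u$.

**Lemma 4.** *Assume (V) and (D). Let $\epsilon>0$, let $b_n$ be real numbers, and let $u_n$ be bounded Borel functions. Suppose that $P_{u_n}(\hat c>b_n+5\epsilon)$ does not tend to zero. Then there is a $\lambda\in[0,\log(1/\alpha))$ and, along a subsequence, there are Borel functions $\theta^n,h_n$ with*

$$\|\theta^n-\theta_0-u_n\|\le3\sqrt{k/n},\qquad |h_n|\le\sqrt\lambda\,s+\epsilon,\tag{8}$$

$$\operatorname{osc}\big(\sqrt n(\theta^n-\theta_0-u_n)+h_n\big)\to0,\tag{9}$$

$$\liminf P\big(\Lambda_{\theta^n}(Z+h_n)>b_n+2\epsilon\big)>\alpha e^\lambda .\tag{10}$$

**Proof.** The quantities $D,\hat b,\hat\Sigma,\hat\delta,\hat s$ and tameness do not depend on $u_n$.

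By compactness, the distance threshold in $I$ tends to zero. Hence $\operatorname{osc}D$ and $\operatorname{osc}G_n$ tend to zero in probability by (a). So does $\hat v$, by (b) applied to the increments of $\Delta_1$ and by mean-square continuity. Thus $\hat\delta\to0$ in probability.

Furthermore, $\hat b=2\sqrt k+O_P(1)$ and $\max_i\|X_i-\theta_0\|=O_P(n^{1/\nu})$. Since $k=O(\log n)$, the sample is tame with probability tending to one.

The products $\Delta_1(t)\Delta_1(t')$ have uniformly bounded moments of order $\nu/2>1$. By the inequality of von Bahr and Esseen [3], each entry of $\hat\Sigma$ has $L_1$-error $O(n^{-1+2/\min(\nu,4)})$, uniformly over the entries. So, with probability tending to one, all entries are within $k^{-7}$ of the covariance of $Z$. It follows that $\|\hat s-s\|\to0$ in probability. Also, $\|Z\circ\pi-Z\|\to0$ almost surely.

By these facts and the Gaussian case of Lemma 2, there are $\epsilon_n\to0$ such that, with probability tending to one, the sample is tame and the following hold:

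- $\hat\delta$, $\operatorname{osc}G_n$ and $\|\hat s-s\|$ are at most $\epsilon_n$;
- $\hat b+\|G_n\|\le3\sqrt k$;
- for all $q$ and all 1-Lipschitz $\Lambda$, the probability with respect to $N$ satisfies
$$P(\Lambda(N\circ\pi)>q+\epsilon)\le P(\Lambda(Z)>q)+\epsilon_n.$$

For infinitely many $n$ there is a sample with these properties and with $\hat c>b_n+5\epsilon$. For such a sample and large $n$, choose $(\theta^n,h_n,\lambda_n)\in\mathcal K$ whose quantile exceeds $b_n+4\epsilon$. The definition of $\mathcal K$ gives (9) and the first part of (8).

Pass to a subsequence with $\lambda_n\to\bar\lambda\le\log(1/\alpha)$. Then

$$\liminf P\big(\Lambda_{\theta^n}(Z+h_n)>b_n+3\epsilon\big)\ge\alpha e^{\bar\lambda}.$$

Choose $\lambda\in[0,\bar\lambda]$ with $\lambda<\log(1/\alpha)$ and $\sqrt{\bar\lambda}-\sqrt\lambda<\epsilon$. The second part of (8) holds for large $n$, and (c) gives (10). □

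**Theorem 2.** *Assume (V) and (D). Let $(\tilde\beta_n)$ be any sequence of valid levels. Let $b_n$ and $\eta_n\ge0$ be numbers with*

$$\sup_{\|u\|\le\eta_n+4\sqrt{k/n}}P_u(\sqrt n\tilde\beta_n>b_n)\to0 .$$

*Then, for every $\epsilon>0$,*

$$\sup_{\|u\|\le\eta_n}P_u(\sqrt n\hat\beta_n>b_n+\epsilon)\to0 .$$

**Proof.** Suppose not. After renaming $\epsilon$, Lemma 4 applies with some $u_n$ satisfying $\|u_n\|\le\eta_n$. Let $h_n'$ be $h_n$ truncated to $[-\sqrt\lambda s,\sqrt\lambda s]$. Then $\|h_n-h_n'\|\le\epsilon$, so (10) and (a) give

$$\liminf P\big(\Lambda_{\theta^n}(G_n+h_n')>b_n\big)>\alpha e^\lambda.\tag{11}$$

Put $u_n'=\theta^n-\theta_0+h_n'/\sqrt n$. By (8) and $\lambda\le k$, we have $\|u_n'\|\le\eta_n+4\sqrt{k/n}$. Under $P_{u_n'}$ the true problem is $\theta^n+h_n'/\sqrt n$, and the sample mean is $\theta^n+(G_n+h_n')/\sqrt n$.

By (2), (11) and the assumption on $\tilde\beta_n$, the set relaxed at level $\tilde\beta_n$ fails to contain $\Psi(\theta^n)$ with a $P_{u_n'}$-probability whose lower limit exceeds $\alpha e^\lambda$. By Lemma 3 with $h=h_n'$, this probability is at most $\alpha e^\lambda+o(1)$. This is a contradiction. □

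Since $k_n$ may grow arbitrarily slowly, the neighborhoods in Theorem 2 may be only slightly larger than $n^{-1/2}$. Under a variance bound, the shape of the relaxed set is also justified, in the following sense.

**Corollary 1.** *Assume (V).*

*(i) Let $s\ge s_*>0$ on $T$, $0\le\lambda<n$ and $\beta=s_*\sqrt{\lambda/n}$. For each $x\in\Psi^\beta(\theta_0)$, every valid set satisfies $P(x\notin S_n)\le\alpha(1-\lambda/n)^{-n}$.*

*(ii) Under (D), $\Psi^{\hat\beta_n}(\theta_n)\subset\Psi^{\gamma_n}(\theta_0)$ with $\gamma_n=O_P(n^{-1/2})$.*

**Proof.** (i) Lower all functions by $\beta$ at $x$ and raise them by $\beta$ elsewhere. Then $x$ is a solution, and Lemma 3 applies.

(ii) Take $b_n=c_\alpha(\|Z\|)+\sqrt{\log(1/\alpha)}$. Since $\Lambda_\theta(z)\le\|z\|$, (8) and (10) cannot both hold. Thus $\sqrt n\hat\beta_n=O_P(1)$ by Lemma 4. Now use (1). □

## 6 The Smallest Level for Regular Problems

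For regular problems the optimal constant can be written down, and no neighborhood is needed in the lower bound. We use the following condition.

**(R)** $E\subset\mathbb R^p$ is compact and carries the Euclidean metric, and $\theta_0$ is continuous. The solution set is $\Psi_0=\{x_0\}$, where $x_0$ is interior to $E$. Near $x_0$ the functions $f_0,g_0^j$ are continuously differentiable. The gradients $\nabla g_0^j(x_0)$, $j\in J_0:=\{j\ge1:g_0^j(x_0)=0\}$, are linearly independent.

Let $\mu_j\ge0$ be the Lagrange multipliers, so that $\nabla f_0(x_0)=-\sum\mu_j\nabla g_0^j(x_0)$. All sums over $j$ run through $J_0$. Write $s_j=s(j,x_0)$ and, for a function $z$ on $T$, $z_j=z(j,x_0)$. Define

$$L_\lambda(z)=\max\left\{\max_{j\in J_0}\big(z_j+\sqrt\lambda\,s_j\big),\ \frac{2\sqrt\lambda\,s_0+\sum\mu_j(\sqrt\lambda\,s_j-z_j)}{2+\sum\mu_j}\right\},$$

$$b^*=\sup_{0\le\lambda<\log(1/\alpha)}c_{\alpha e^\lambda}\big(L_\lambda(Z)\big).$$

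The functional $L_\lambda$ is nonnegative: if the first entry is negative, the second is nonnegative. Only the Gaussian vector $(Z_j)_{j\in J_0}$ enters $b^*$.

**Theorem 3.** *Assume (V), (D) and (R).*

*(i) For every $\epsilon>0$, $P(\sqrt n\hat\beta_n>b^*+\epsilon)\to0$.*

*(ii) If in addition $|J_0|<p$ and $s_0>0$, then every sequence of valid levels satisfies*

$$\liminf_nP(\sqrt n\tilde\beta_n>b)>0\qquad\text{for all }b<b^* .$$

**Proof.** We begin with two observations.

*Localization.* Strictly feasible points accumulate at $x_0$. So $\|\theta^n-\theta_0\|\to0$ implies $\limsup\Phi(\theta^n)\le\Phi_0$. By compactness and uniqueness, any points $y_n$ with $g^n(y_n)\le o(1)$ and $f^n(y_n)\le\Phi(\theta^n)+o(1)$ then converge to $x_0$.

*Moves.* Let $y_n\to x_0$ and $a\in\mathbb R^{J_0}$. Choose $e$ with $\nabla g_0^j(x_0)e=a_j$ for $j\in J_0$, and put $y_n'=y_n+e/\sqrt n$. Then

$$\sqrt n\big(g_0^j(y_n')-g_0^j(y_n)\big)\to a_j,\qquad\sqrt n\big(f_0(y_n')-f_0(y_n)\big)\to-\sum\mu_ja_j.\tag{12}$$

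We call this a move by $a$. The inactive constraints stay below a negative constant near $x_0$.

(i) Suppose not. After renaming $\epsilon$, apply Lemma 4 with $u_n=0$ and $b_n=b^*$. We claim that for every continuous $z$,

$$\limsup\Lambda_{\theta^n}(z+h_n)\le L_\lambda(z)+\epsilon.\tag{13}$$

Then (10) and Fatou's lemma give $P(L_\lambda(Z)\ge b^*+\epsilon)>\alpha e^\lambda$, contrary to the definition of $b^*$.

To prove (13), denote the components of $\sqrt n\theta^n+h_n$ by $\bar f_n,\bar g_n^j$, and those of $z$ by $z^0,z^j$. The set $I$ contains all pairs at distance less than $1/k$. Hence, by (9), the limits (12) also hold with $\bar f_n,\bar g_n^j$ in place of $\sqrt nf_0,\sqrt ng_0^j$.

Put $m_j=\sqrt\lambda s_j+\epsilon$. Replacing $\sqrt\lambda s_j$ by $m_j$ in $L_\lambda(z)$ gives $L_\lambda(z)+\epsilon$. By (8) and the continuity of $s$, we have $|h_n(j,y_n)|\le m_j+o(1)$ whenever $y_n\to x_0$.

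Assume that $\Lambda_{\theta^n}(z+h_n)>b>b'>L_\lambda(z)+\epsilon$ along a subsequence. Choose $x_n\in\Psi(\theta^n)$ at which the value $b$ is exceeded. By localization, $x_n\to x_0$. Along a further subsequence one of two cases occurs.

*Case 1.* For a fixed $j$ we have $\bar g_n^j(x_n)+z^j(x_n)>b$. Feasibility of $x_n$ gives $\bar g_n^j(x_n)\le m_j+o(1)$. Thus $\bar g_n^j(x_n)$ is bounded, so $j\in J_0$. Moreover $z_j+m_j\ge b$, which is a contradiction.

*Case 2.* There are points $y_n$ with

$$\bar g_n^j(y_n)+z^j(y_n)<-b\quad\text{for all }j,\qquad \bar f_n(x_n)-\bar f_n(y_n)+z^0(x_n)-z^0(y_n)>2b .$$

By localization, $y_n\to x_0$. Move $y_n$ by $a_j=b'+z_j-m_j$. For $j\in J_0$,

$$\bar g_n^j(y_n')-h_n(j,y_n')\le b'-b+o(1),$$

so $y_n'$ is feasible for $\theta^n$ when $n$ is large. Optimality of $x_n$ gives $\bar f_n(x_n)\le\bar f_n(y_n')+2m_0+o(1)$. Therefore

$$2b'\le2m_0-\sum\mu_j(b'+z_j-m_j).$$

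This implies $b'\le L_\lambda(z)+\epsilon$, again a contradiction. So (13) holds.

(ii) Let $b<b^*$. There is a $\lambda<\log(1/\alpha)$ with $P(L_\lambda(Z)>b)>\alpha e^\lambda$. Since $L_\lambda$ is nondecreasing in $\lambda$, we may take $\lambda>0$. Put

$$C=\sqrt\lambda\Big(2s_0+\sum\mu_js_j\Big)>0.$$

Choose $\epsilon>0$ so small that, with $a_j=\sqrt\lambda s_j-\epsilon$,

$$P(L_\lambda(Z)>b+2\epsilon)>\alpha e^\lambda,\qquad C-\epsilon>-\sum\mu_ja_j .$$

*A point that every valid set must protect.* We construct $x_n\to x_0$ with

$$\sqrt n\,g_0^j(x_n)=a_j\quad(j\in J_0),\qquad\sqrt n(f_0(x_n)-\Phi_0)=C-\epsilon.\tag{14}$$

Since $|J_0|<p$, the inverse function theorem gives a $C^1$ map $\chi(\cdot,\cdot)$ near $0\in\mathbb R^{J_0}\times\mathbb R$ with $\chi(0,0)=x_0$ and $g_0^j(\chi(\omega,\zeta))=\omega_j$, such that $\chi(0,\zeta)\ne x_0$ for $\zeta\ne0$.

Consider $\sqrt n\,(f_0(\chi(a/\sqrt n,\zeta))-\Phi_0)$. At $\zeta=0$ it converges to $-\sum\mu_ja_j$. For each small fixed $\zeta>0$ it tends to $+\infty$, because $x_0$ is the only solution. The intermediate value theorem yields $\zeta_n\to0$ such that $x_n=\chi(a/\sqrt n,\zeta_n)$ satisfies (14).

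Let $\theta^\pm=\theta_0\pm\sqrt{\lambda/n}\,s$. For large $n$ the problem $\theta^+$ has a solution $y_n$, and $y_n\to x_0$. For any $\delta>0$, a move by $(\sqrt\lambda s_j-\delta)_j$ turns $y_n$ into a feasible point of $\theta_0$ for large $n$. By (12), and letting $\delta\to0$,

$$\liminf\sqrt n(\Phi(\theta^+)-\Phi_0)\ge\sqrt\lambda\Big(s_0+\sum\mu_js_j\Big)=C-\sqrt\lambda s_0 .$$

By (14), for large $n$ we therefore have $g^-(x_n)<0$ and $f^-(x_n)<\Phi(\theta^+)$. Thus $x_n$ solves the problem that equals $\theta^-$ at $x_n$ and $\theta^+$ elsewhere. Lemma 3 gives, for every sequence of valid sets,

$$P(x_n\notin S_n)\le\alpha e^\lambda+o(1).\tag{15}$$

*The relaxation that this point needs.* Let $\ell_n(z)=\sqrt n\,\varphi_{\theta_0+z/\sqrt n}(x_n)$, which is 1-Lipschitz. Let $z$ be continuous. By (14), $\liminf\ell_n(z)\ge z_j+a_j$ for $j\in J_0$. Next put

$$b'=\frac{C-\epsilon-\sum\mu_jz_j}{2+\sum\mu_j},$$

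and let $y_n'$ arise from $x_0$ through a move by $(-b'-z_j)_j$. By (12) and (14),

$$-\sqrt n\,g_0^j(y_n')-z^j(y_n')\to b'\quad(j\in J_0),$$

$$\sqrt n\big(f_0(x_n)-f_0(y_n')\big)+z^0(x_n)-z^0(y_n')\to C-\epsilon-\sum\mu_j(b'+z_j)=2b' .$$

For inactive $j$ the first expression tends to $+\infty$. Hence $\liminf\ell_n(z)\ge b'$, and altogether $\liminf\ell_n(z)\ge L_\lambda(z)-\epsilon$.

Fatou's lemma and (a) give $\liminf P(\ell_n(G_n)>b)>\alpha e^\lambda$. If $\ell_n(G_n)>b\ge\sqrt n\tilde\beta_n$, then $x_n\notin\Psi^{\tilde\beta_n}(\theta_n)$ by (2). Comparison with (15) proves (ii). □

If $s_j>0$ for all $j\in J_0\cup\{0\}$, then $b^*$ is strictly larger than the Gaussian quantile $c_\alpha(L_0(Z))$. Indeed, for small $\lambda$ the functional $L_\lambda$ exceeds $L_0$ by at least a positive multiple of $\sqrt\lambda$. By (c), replacing $\alpha$ with $\alpha e^\lambda$ lowers the quantile by only $O(\lambda)$.

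Without active constraints, the lower bound extends with the same constant to confidence sets of arbitrary shape.

**Corollary 2.** *Assume (V), (D) and (R) with $J_0=\emptyset$ and $s_0>0$. Then $b^*=s_0\sqrt{\log(1/\alpha)}$. For $S\subset E$ put $R_n(S)=\sqrt n\sup_{x\in S}(f_0(x)-\Phi_0)$. Then*

$$R_n\big(\Psi^{\hat\beta_n}(\theta_n)\big)\le2b^*+o_P(1),$$

*whereas every sequence of valid sets satisfies $\liminf P(R_n(S_n)>2b)>0$ for all $b<b^*$.*

**Proof.** Here $L_\lambda=\sqrt\lambda s_0$, which gives the value of $b^*$.

By Corollary 1(ii) and localization, $\Psi^{\hat\beta_n}(\theta_n)$ shrinks to $x_0$ in probability. With probability tending to one, $g_n(x_0)\le-\hat\beta_n$. Then all points $x$ of the set satisfy $f_n(x)\le f_n(x_0)+2\hat\beta_n$. Asymptotic equicontinuity of $G_n$ and Theorem 3(i) give the upper bound.

For the lower bound, choose $\lambda\in(0,\log(1/\alpha))$ and a small $\epsilon>0$ with $2\sqrt\lambda s_0-\epsilon>2b$, and use (14) and (15). □
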